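\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\had}{\circ}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dual}[1]{\|#1\|_{\max^*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

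\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\title{Statistical and computational limits of weighted matrix completion over the max-norm ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider noisy completion of a $d\times d$ matrix of bounded max norm, with an arbitrary deterministic sampling pattern and an arbitrary weighted squared error. Let $R^*$ be the minimax risk. A projection estimator, which need not be efficient, always attains $O(R^*\log d)$. When the noise level is at most the max-norm bound, a polynomial-time estimator attains $O(\sqrt{R^*})$. Our main result is that, under the planted dense subgraph hypothesis, this square root cannot be improved: no polynomial-time estimator has risk $d^{-1/10-\delta}$ on all instances with $R^*\le d^{-1/5}\log^3 d$. The weights in the hard instances are not of rank one. For uniform weights we prove a smaller polynomial gap, $d^{-1/2}$ against $d^{-2/5-\delta}$, under the planted clique hypothesis. On those patterns the spectral guarantee for debiased projection is statistically loose, yet essentially the best possible in polynomial time. The lower bounds place no restriction on the estimator's output. They treat the pattern and the weights as part of its input.
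\end{abstract}

\section{Introduction}
In matrix completion one sees noisy values of a matrix $\bM$ on a set $\Omega$ of positions and tries to estimate $\bM$. When $\Omega$ is random, convex programming is statistically optimal, or nearly so. This holds for incoherent matrices of low rank \cite{Har26}, and for matrices that are approximately of low rank in the sense of having small max norm \cite{SS05,CZ16}.

A deterministic pattern can be informative about some entries and useless for others, so the error has to be weighted. Foucart, Needell, Pathak, Plan and Wootters \cite{FNPPW} asked which weighted errors a given pattern supports, and which of them can be reached efficiently. For rank-one weights they bounded the error of a debiased projection by a spectral parameter $\lambda$, and they proved nearly matching lower bounds for certain random patterns. They left open the right dependence on $\lambda$ in general. We take up their question for the max-norm ball, with no assumption on the pattern.

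\begin{question}\label{q:main}
For a given pattern and given weights, what is the smallest worst-case error of any estimator? How close to it can a polynomial-time estimator come?
\end{question}

\subsection{Background and motivation}
There are good reasons to expect that computation costs nothing here. The max-norm ball is convex, and one can optimize over it by semidefinite programming. Without noise, any point of the ball that fits the data has squared error at most four times the minimax risk, on every pattern and for all weights at once. For dense patterns, Chatterjee \cite{Cha20} showed that a convex program recovers bounded low-rank matrices whenever they can be stably recovered at all. The known NP-hardness results for completion concern a rank constraint on the output, and the present problem has no such constraint.

We show that this expectation fails once there is noise, under standard average-case hypotheses, and we identify the exact exponent of the loss.

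\subsection{Our results}
Scale the max-norm ball to radius one, and write $R^*$ for the minimax weighted mean squared error.
\begin{itemize}
\item For every pattern, all weights and every noise level, we give a variational formula for $R^*$ up to a factor $O(\log d)$, together with a projection estimator that attains it.
\item For noise level at most one, a debiased projection with optimized coefficients runs in polynomial time and has risk $O(\sqrt{R^*})$.
\item Under the planted dense subgraph hypothesis, the exponent $1/2$ is optimal for polynomial-time estimators. This is our main theorem.
\item Under the planted clique hypothesis, no exponent above $4/5$ is possible even for uniform weights. The same instances show that the linear dependence of the squared error on $\lambda$ cannot be beaten in polynomial time, even where it is polynomially larger than $R^*$.
\end{itemize}

The idea of the main theorem is to let the weights depend on a hidden structure much more strongly than the pattern does. We start from a sparse graph with many hidden dense blocks. Some of its edges become the sampling pattern. The weights are placed on other edges, and only on those that close a triangle. About a $d^{-1/5}$ fraction of all edges lie inside blocks, but about a $d^{-1/10}$ fraction of the triangle edges do. An estimator that knows the blocks can upweight the observations inside them. Conversely, any estimator that is accurate on the triangle edges reveals the blocks.

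\subsection{Organization}
Section~\ref{sec:prelims} fixes the model and collects tools. Section~\ref{sec:results} states the results, and Section~\ref{sec:related} compares them with earlier work. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the general upper and lower bounds. Sections~\ref{sec:pds} and~\ref{sec:pc} construct the two families of hard instances.

\section{Set-up and Preliminaries}\label{sec:prelims}
\subsection{Notation}
Matrices are $d\times d$, with $d\ge2$, unless stated otherwise. We write $\bJ$ for an all-ones matrix, $\had$ for the entrywise product, $\ind{\Omega}$ for the indicator matrix of $\Omega$, and $\bX_\Omega=\ind{\Omega}\had\bX$. The operator and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$. For an entrywise nonnegative matrix $\bV$, put
\[ \norm{\bX}_{\bV}^2=\sum_{i,j}V_{ij}X_{ij}^2 . \]
The symbols $\lesssim$ and $\asymp$ hide absolute constants. ``With high probability'' means with probability $1-o(1)$.

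The max-norm unit ball $K$ consists of the matrices $X_{ij}=\ip{u_i}{v_j}$ with $\norm{u_i}_2,\norm{v_j}_2\le1$. It is compact, convex and symmetric. It is closed under entrywise products, and under sign changes of rows or columns. It contains every matrix whose rows, or whose columns, all have Euclidean norm at most one. The dual norm
\[ \dual{\bA}=\max_{\bX\in K}\ip{\bA}{\bX} \]
is the value of a semidefinite program. It is at most $\sum_{i,j}|A_{ij}|$, and at most $d\norm{\bA}$.

\subsection{Formal set-up}
\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Problem:} \textsc{Weighted Max-Norm Completion}

\medskip
\textbf{Instance:} a pattern $\Omega\subseteq[d]\times[d]$, nonnegative weights $\bW$ with $\sum_{i,j}W_{ij}=1$, and a noise level $\sigma>0$.

\medskip
\textbf{Data:} $\bY=\bM_\Omega+\sigma\bZ_\Omega$, where $\bM\in K$ is unknown and $\bZ$ has independent standard Gaussian entries.

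\medskip
\textbf{Goal:} output $\hat\bM\in\R^{d\times d}$ with small \emph{risk} $\sup_{\bM\in K}\EE\norm{\hat\bM-\bM}_{\bW}^2$.
}}
\end{center}
The minimax risk $R^*=R^*(\Omega,\bW,\sigma)$ is the infimum of the risk over all estimators. The ball of radius $\beta\sqrt r$ used in \cite{FNPPW} reduces to this case by scaling, and our condition $\sigma\le1$ then reads $\sigma\le\beta\sqrt r$.

A \emph{polynomial-time estimator} is a single randomized polynomial-time algorithm with input $(\Omega,\bW,\sigma,\bY)$. Real numbers are read to polynomially many bits. We ignore the exponentially small errors that come from solving convex programs and from sampling explicit one-dimensional densities.

Our hardness assumptions concern the following testing problem. Under the null, a graph is drawn from $G(N,p)$. Under the alternative, each vertex joins a hidden set independently with probability $\rho$, and pairs inside that set become edges with probability $q$ instead of $p$. Call $(\rho,p,q)$ \emph{hard} if no randomized polynomial-time test has both error probabilities tending to zero as $N\to\infty$.

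\begin{hypothesis}[Planted dense subgraph]\label{hyp:pds}
For every fixed $\eta\in(0,1/100)$, the triple $(N^{-1/2},\,N^{-3/5},\,N^{-3/10-\eta})$ is hard.
\end{hypothesis}

\begin{hypothesis}[Planted clique]\label{hyp:pc}
For every fixed $\eta\in(0,1/4)$, the triple $(N^{-1/2-\eta},\,1/2,\,1)$ is hard.
\end{hypothesis}

Hypothesis~\ref{hyp:pds} is one case of the conjecture that the log-density threshold of Bhaskara et al.\ \cite{BCCFV10} is the limit of efficient detection. The ambient degree is the $2/5$ power of the number of vertices, while the planted degree is the $2/5-2\eta$ power of the planted size. Low-degree polynomial tests are known to fail in this regime \cite{DMW23}. Hypothesis~\ref{hyp:pc} is the planted clique conjecture \cite{Jer92,AKS98} with a binomial clique size.

\subsection{Useful theorems}
Grothendieck's inequality gives
\begin{equation}\label{eq:groth}
K\subseteq 2\,\mathrm{conv}\{fg^T: f,g\in\{\pm1\}^d\}.
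\end{equation}
We need two consequences. The first is a form of the Rademacher bound of \cite{SS05}.

\begin{lemma}\label{lem:random}
Let $\bA$ have at most $n$ rows and at most $n$ columns, with independent mean-zero entries of variances $v_{ij}$. Then
\[ \EE\dual{\bA}\le 4\sum_i\Big(\sum_j v_{ij}\Big)^{1/2}+4\sum_j\Big(\sum_i v_{ij}\Big)^{1/2}\le 8\Big(n\sum_{i,j}v_{ij}\Big)^{1/2}. \]
\end{lemma}
\begin{proof}
Let $a_i$ be the rows of $\bA$. By \eqref{eq:groth}, $\dual{\bA}\le2\max_g\sum_i|\ip{a_i}{g}|$, where $g$ ranges over sign vectors. Symmetrization with independent signs $\eps_i$, followed by the contraction principle \cite{LT91}, gives
\[ \EE\max_g\sum_i|\ip{a_i}{g}|\le\max_g\sum_i\EE|\ip{a_i}{g}|+2\sum_j\EE\Big|\sum_i\eps_iA_{ij}\Big|. \]
Both claimed bounds now follow from the Cauchy--Schwarz inequality.
\end{proof}

The second is a two-sided ``optimistic rate'' in the spirit of \cite{SST10,FS11}. The proof combines Maurey's sampling argument with a decomposition into level sets, much as in \cite{HR16}.

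\begin{lemma}\label{lem:sampling}
Let $\bG$ have independent Bernoulli entries, and let $\bPi=\EE\bG$. With high probability, uniformly in $\bPi$, every $\bX\in2K$ satisfies
\[ \norm{\bX}_{\bG}^2\lesssim\norm{\bX}_{\bPi}^2+d\log^2d\qquad\text{and}\qquad\norm{\bX}_{\bPi}^2\lesssim\norm{\bX}_{\bG}^2+d\log^2d . \]
\end{lemma}
\begin{proof}
It suffices to treat $\bX\in K$. Let $\alpha$ range over $2^{-1},\dots,2^{-\lceil\log_2d\rceil}$, and put $m_\alpha=\lceil C\alpha^{-2}\log d\rceil$ for a large constant $C$. By \eqref{eq:groth}, Hoeffding's inequality and a union bound over entries, $\bX$ is entrywise within $\alpha/4$ of a matrix $\tilde\bX$ that is twice an average of $m_\alpha$ matrices $fg^T$. The set $S=\{|\tilde X_{ij}|>3\alpha/4\}$ satisfies
\[ \{|X_{ij}|>\alpha\}\subseteq S\subseteq\{|X_{ij}|>\alpha/2\}, \]
and it belongs to a fixed family of at most $4^{dm_\alpha}$ sets.

Write $G(S)$ and $\Pi(S)$ for the sums of entries over $S$. We have $\EE e^{G(S)}\le e^{2\Pi(S)}$ and $\EE e^{-G(S)}\le e^{-\Pi(S)/2}$. Hence each of the inequalities
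\[ G(S)\le2\Pi(S)+3dm_\alpha,\qquad \Pi(S)\le2G(S)+6dm_\alpha \]
fails with probability at most $e^{-3dm_\alpha}$. With high probability they hold for all $\alpha$ and all $S$ in the corresponding family. Multiply by $\alpha^2$, sum over $\alpha$, and use that for $|y|\le1$,
\[ y^2\le d^{-2}+4\sum_\alpha\alpha^2\ind{|y|>\alpha},\qquad\sum_\alpha\alpha^2\ind{|y|>\alpha/2}\le6y^2.\qedhere \]
\end{proof}

\section{Results}\label{sec:results}
\subsection{General results}
We attach two parameters to an instance. The first is
\begin{equation}\label{eq:Psi}
\Psi=\inf\Big\{\EE f(\sigma\bZ_\Omega):\ f:\R^\Omega\to\R\text{ even and convex},\ f(\bX_\Omega)\ge\norm{\bX}_{\bW}^2\text{ for all }\bX\in K\Big\}.
\end{equation}

\begin{theorem}[The minimax risk]\label{thm:minimax}
For every instance, $R^*\le4\Psi\lesssim R^*\log d$. Any $f$ allowed in \eqref{eq:Psi} gives an estimator $\hat\bM\in\arg\min_{\bX\in K}f(\bY-\bX_\Omega)$ of risk at most $4\,\EE f(\sigma\bZ_\Omega)$.
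\end{theorem}

The second parameter is the value of a semidefinite program of polynomial size:
\begin{equation}\label{eq:Lambda}
\Lambda=\min_{\bP=\bP_\Omega}\Big\{\dual{\bW-\bP}+\sigma\sum_i\norm{\bP_{i,\cdot}}_2+\sigma\sum_j\norm{\bP_{\cdot,j}}_2\Big\}.
\end{equation}

\begin{theorem}[An efficient estimator]\label{thm:efficient}
There is a polynomial-time estimator with risk $\lesssim\Lambda$ on every instance. If $\sigma\le1$, then $\Lambda\le14\sqrt{R^*}$.
\end{theorem}

\subsection{Case study: weights on unobserved entries}
Our main theorem says that the square root in Theorem~\ref{thm:efficient} is forced by the running time.

\begin{theorem}\label{thm:pds}
Assume Hypothesis~\ref{hyp:pds} and fix $\delta>0$. Consider the instances in which $\sigma=1$, the weights are uniform on a set of unobserved entries, and
\[ R^*\le d^{-1/5}\log^3d . \]
No polynomial-time estimator has risk at most $d^{-1/10-\delta}$ on all of these instances for all large $d$.
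\end{theorem}

\subsection{Case study: uniform weights}
For a pattern of density close to $1/4$, the spectral parameter of \cite{FNPPW} with weight matrix $\bJ/4$, normalized as in that paper, is
\[ \bar\lambda=\norm{\bJ-4\cdot\ind{\Omega}}/d . \]

\begin{theorem}\label{thm:pc}
There is an absolute constant $C$ for which the following holds. Consider the instances with $\sigma=1$, $\bW=\bJ/d^2$,
\[ \bar\lambda\le Cd^{-2/5}\qquad\text{and}\qquad R^*\le Cd^{-1/2}. \]
A polynomial-time debiased projection has risk $O(d^{-2/5})$ on all of them. Under Hypothesis~\ref{hyp:pc}, for any fixed $\delta>0$, no polynomial-time estimator has risk at most $d^{-2/5-\delta}$ on all of them for all large $d$.
\end{theorem}

The last three theorems have the following immediate consequence.

\begin{corollary}\label{cor:exponent}
Call $\gamma$ \emph{attainable} if some polynomial-time estimator has risk at most $d^{o(1)}(R^*)^\gamma$ on every instance with $\sigma\le1$. Then $\gamma=1/2$ is attainable, and under Hypothesis~\ref{hyp:pds} no $\gamma>1/2$ is. Under Hypothesis~\ref{hyp:pc}, no $\gamma>4/5$ is attainable even if only uniform weights are considered.
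\end{corollary}

\begin{remark}[Scope]
We do not determine the best exponent for rank-one weights; under Hypothesis~\ref{hyp:pc} it lies in $[1/2,4/5]$. Our lower bounds also do not cover estimators that receive advice depending on $(\Omega,\bW)$. In both constructions a debiased projection with suitable coefficients meets the stated bound on $R^*$, so the hard step is finding those coefficients.
\end{remark}

\section{Related Work}\label{sec:related}
\subsection{Deterministic and weighted matrix completion}
Heiman, Schechtman and Shraibman \cite{HSS14} analyzed max-norm minimization on expanders and sparsifiers. Lee and Shraibman \cite{LS13} bounded the noiseless error on a general pattern by a dual-norm distance between the weights and the matrices supported on the pattern. The first term of \eqref{eq:Lambda} is their idea. Lemma~\ref{lem:debias} combines it with the debiased projection of \cite{FNPPW}. The lower bounds in \cite{FNPPW} are information-theoretic and apply to particular families of patterns. Chatterjee's characterization \cite{Cha20} is asymptotic and concerns dense patterns.

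For a single linear functional on a convex set, Donoho \cite{Don94} showed that affine estimators are nearly minimax. Juditsky and Nemirovski \cite{JN20} studied projections with a designed data-fit norm, and proved near-optimality for sets described by quadratic constraints. Theorem~\ref{thm:minimax} is in the same spirit. Its proof uses the duality between convex functions and martingale couplings that goes back to Strassen \cite{Str65}.

\subsection{Hardness of completion and average-case reductions}
Hardt, Meka, Raghavendra and Weitz \cite{HMRW14}, Chawin and Haviv \cite{CH25}, and Fei, Minzer and Wang \cite{FMW26} showed, in increasingly strong forms, that it is hard to find a low-rank matrix that fits given entries. These results constrain the output and do not compare an algorithm's error with the minimax error. Their fitting problem is easy for the max-norm ball.

Reductions from planted problems to statistical ones were developed in \cite{BR13,MW15,HWX15,BBH18}. The entrywise change of distribution in Lemma~\ref{lem:reduction} is a version of the rejection kernels used there. Planting further blocks next to an unknown one appears in \cite{KVWX23}. The new ingredients here are the use of triangles to concentrate the weights on hidden blocks, the mixture of full and nearly empty cells in Section~\ref{sec:pc}, and the proofs that the resulting instances have small risk over the entire max-norm ball.

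\section{General Upper Bounds}\label{sec:upper}
\subsection{Projection with a convex data-fit term}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Let $\bD=\hat\bM-\bM$. Then $\bD/2\in K$, and $\bD_\Omega/2$ is the average of $\sigma\bZ_\Omega$ and $\hat\bM_\Omega-\bY$. Since $f$ is even and convex, and $\hat\bM$ fits the data at least as well as $\bM$ does,
\[ \tfrac14\norm{\bD}_{\bW}^2\le f(\bD_\Omega/2)\le\tfrac12f(\sigma\bZ_\Omega)+\tfrac12f(\bY-\hat\bM_\Omega)\le f(\sigma\bZ_\Omega). \]
Take expectations.
\end{proof}

\subsection{Debiased projection}
For a matrix $\bP$ supported on $\Omega$, define
\[ \hat\bM_{\bP}\in\arg\min_{\bX\in K}\dual{\bP\had(\bX-\bY)}. \]
Given $\bP$, this is computable in polynomial time.

\begin{lemma}\label{lem:debias}
For every nonnegative $\bV$ and every $\bM\in K$,
\[ \EE\norm{\hat\bM_{\bP}-\bM}_{\bV}^2\le4\dual{\bV-\bP}+4\sigma\,\EE\dual{\bP\had\bZ}. \]
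\end{lemma}
\begin{proof}
The error $\bD=\hat\bM_{\bP}-\bM$ lies in $2K$, so $\bD\had\bD\in4K$. Minimality and the triangle inequality give $\dual{\bP\had\bD}\le2\sigma\dual{\bP\had\bZ}$. Now use
\[ \norm{\bD}_{\bV}^2=\ip{\bV-\bP}{\bD\had\bD}+\ip{\bP\had\bD}{\bD}.\qedhere \]
\end{proof}

Take $\bV=\bW$ and let $\bP$ solve \eqref{eq:Lambda}. Lemmas~\ref{lem:debias} and~\ref{lem:random} bound the risk by $16\Lambda$. This proves the first assertion of Theorem~\ref{thm:efficient}.

\section{General Lower Bounds}\label{sec:lower}
\subsection{Bounds for arbitrary estimators}
We repeatedly use that the Bayes risk of any prior on $K$ is at most $R^*$, and that it is attained by the posterior mean.

\begin{lemma}\label{lem:signs}
Let $\bX\in K$. Then $\norm{\bX}_{\bW}^2\le7R^*\max\{1,\norm{\bX_\Omega}_F^2/\sigma^2\}$. If all rows, or all columns, of $\bX_\Omega$ have norm at most $\sigma$, then $\norm{\bX}_{\bW}^2\le7R^*$.
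\end{lemma}
\begin{proof}
We prove the second statement for rows. Multiply the rows of $\bX$ by independent uniform signs $\eps_i$. Only row $i$ of the data depends on $\eps_i$, so any guess of $\eps_i$ is wrong with probability at least $\mathbb P\{\mathcal N(0,1)>1\}>1/7$. Hence $\EE(\eps_i-\EE[\eps_i\mid\bY])^2\ge1/7$, and the Bayes risk is at least $\norm{\bX}_{\bW}^2/7$. For the first statement, shrink $\bX$ if necessary until $\norm{\bX_\Omega}_F\le\sigma$, and apply the second.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:efficient}]
Write each norm in \eqref{eq:Lambda} as a maximum over its dual ball and apply the minimax theorem. This gives $\Lambda=\ip{\bW}{\bX}$ for some $\bX\in K$ with $\bX_\Omega=\bA+\bB$. Here $\bA$ and $\bB$ are supported on $\Omega$, the rows of $\bA$ have norm at most $\sigma$, and so do the columns of $\bB$.

As $\sigma\le1$, both $\bA$ and $\bB$ lie in $K$. The matrix $(\bX-\bA-\bB)/3$ therefore lies in $K$, and it vanishes on $\Omega$. By Lemma~\ref{lem:signs},
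\[ \Lambda\le\norm{\bX}_{\bW}\le\norm{\bX-\bA-\bB}_{\bW}+\norm{\bA}_{\bW}+\norm{\bB}_{\bW}\le5\sqrt{7R^*}\le14\sqrt{R^*}.\qedhere \]
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:minimax}]
Write $\xi=\sigma\bZ_\Omega$. Let $\Psi'$ be the supremum of $\EE\norm{\bX}_{\bW}^2$ over finitely valued random $\bX\in K$ that can be coupled with $\xi$ so that $\EE[\xi\mid\bX]=\bX_\Omega$.

\emph{Step 1: $\Psi\le\Psi'$.} Let $\cX\subset K$ be finite and symmetric, with $0\in\cX$. For a family $h=(h_{\bX})_{\bX\in\cX}$ in $\R^\Omega$, put
\[ f_h(y)=\max_{\bX\in\cX}\big\{\norm{\bX}_{\bW}^2+\ip{h_{\bX}}{y-\bX_\Omega}\big\}. \]
This function is convex, and $f_h(\bX_\Omega)\ge\norm{\bX}_{\bW}^2$ on $\cX$. Moreover, $\EE f_h(\xi)$ is the maximum of
\[ \EE\big[\norm{\bX}_{\bW}^2+\ip{h_{\bX}}{\xi-\bX_\Omega}\big] \]
over all $\cX$-valued $\bX$ coupled with $\xi$. The coupling enters only through the probabilities of the finitely many values of $\bX$ and the integrals of $\xi$ over those events. These quantities range over a compact convex set, so the minimax theorem applies. For a fixed coupling, the infimum over $h$ is $-\infty$ unless $\EE[\xi\mid\bX]=\bX_\Omega$. Thus $\inf_h\EE f_h(\xi)\le\Psi'$.

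Take increasing sets $\cX_n$ whose union is dense in $K$. After averaging $f_h(y)$ with $f_h(-y)$, we obtain even convex functions $f_n$ that satisfy the constraint on $\cX_n$ and have $\EE f_n(\xi)\le\Psi'+1/n$. They are nonnegative, since $f_n\ge f_n(0)\ge0$. A convex function is at most its average over a ball around the point, so the $f_n$ are locally uniformly bounded. A subsequence therefore converges locally uniformly to some $f$ allowed in \eqref{eq:Psi}. Fatou's lemma gives $\EE f(\xi)\le\Psi'$.

\emph{Step 2: $\Psi'\lesssim R^*\log d$.} Let $\bX$ be as in the definition of $\Psi'$. Using fresh noise at each stage, define
\[ \bX^0=\bX/2,\qquad\bY^k=\bX^k_\Omega+\sigma\bZ^k_\Omega,\qquad\bX^{k+1}=\EE[\bX^k\mid\bY^k]. \]
Each $\bX^k$ takes values in $K$, so
\begin{equation}\label{eq:step}
\EE\norm{\bX^k}_{\bW}^2-\EE\norm{\bX^{k+1}}_{\bW}^2=\EE\norm{\bX^k-\bX^{k+1}}_{\bW}^2\le R^*.
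\end{equation}
By Jensen's inequality, $\EE\exp\ip{h}{\bX^k_\Omega}\le\exp(\sigma^2\norm{h}_2^2/8)$ for all $k$ and $h\in\R^\Omega$. Let $\mathrm{KL}$ be the relative entropy of the posterior law of $\bX^k$ given $\bY^k$ with respect to its prior law. The variational formula for relative entropy gives
\[ \ip{h}{\bX^{k+1}_\Omega}\le\mathrm{KL}+\sigma^2\norm{h}_2^2/8\qquad\text{for all }h, \]
and hence $\norm{\bX^{k+1}_\Omega}_F^2\le\sigma^2\,\mathrm{KL}/2$. The mean of $\mathrm{KL}$ is the mutual information between $\bX^k$ and $\bY^k$, which is at most $\EE\norm{\bX^k_\Omega}_F^2/(2\sigma^2)$. Therefore
\[ \EE\norm{\bX^{k+1}_\Omega}_F^2\le\tfrac14\,\EE\norm{\bX^k_\Omega}_F^2 . \]
Initially $\EE\norm{\bX^0_\Omega}_F^2\le\sigma^2d^2$. At $k=\lceil\log_2d\rceil$ we thus have $\EE\norm{\bX^k_\Omega}_F^2\le\sigma^2$, and Lemma~\ref{lem:signs} gives $\EE\norm{\bX^k}_{\bW}^2\le14R^*$. Summing \eqref{eq:step} yields $\EE\norm{\bX}_{\bW}^2\le4(\lceil\log_2d\rceil+14)R^*$.
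\end{proof}

\subsection{Bounds for polynomial-time estimators}\label{sec:blocks}
A single planted set affects too few entries to matter for the weighted error. We therefore pass to a model with many planted sets.

Fix $(\rho,p,q)$ as in either hypothesis. Let $I$ and $J$, and in Section~\ref{sec:pds} also $H$, be disjoint subsets of $[N]$ of a common size $n\ge\lfloor N/3\rfloor$. Put $s=\lfloor1/\rho\rfloor$ and $\kappa=\rho n$. Draw independent \emph{blocks} $C_1,\dots,C_s$, each containing each vertex independently with probability $\rho$. Write $I_b,J_b,H_b$ for the intersections of $C_b$ with $I,J,H$. Let $L_{uv}$ be the number of blocks containing both $u$ and $v$, and let
\[ \bL=(L_{ij})_{i\in I,\,j\in J}=\sum_{b=1}^s\ind{I_b\times J_b}. \]
With high probability the blocks are \emph{typical}, meaning that
\begin{itemize}
\item $L_{uv}\le5$ for all $u\ne v$;
\item every vertex lies in at most $\log N$ blocks;
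\item all the sets $I_b,J_b,H_b$ have size $(1+o(1))\kappa$.
\end{itemize}
Indeed, $\mathbb P\{L_{uv}\ge6\}\le(s\rho^2)^6\le N^{-3}$, and the other two items follow from Chernoff bounds. Set $\tau=\log^{-2}N$. For typical blocks,
\begin{equation}\label{eq:L}
\tau\bL\in K\qquad\text{and}\qquad\norm{\bL}_F^2\asymp\sum_{i,j}L_{ij}\asymp n\kappa .
\end{equation}

A \emph{block model} assigns to each pair $\{u,v\}$ a sequence of laws $Q_0,Q_1,\dots$, which may depend on the pair. Its \emph{sample} consists of one draw from $Q_{L_{uv}}$ for each pair, independently given the blocks. Our laws will be explicit finite mixtures of atoms and Gaussians, and those with index above $6$ will be irrelevant. The model is \emph{admissible} if, for every pair and every $c\le5$,
\begin{equation}\label{eq:admissible}
\frac{1-q}{1-p}\,Q_c\le Q_{c+1}\le\frac qp\,Q_c
\end{equation}
as measures, outside a set of probability at most $N^{-10}$ under both laws.

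\begin{lemma}\label{lem:reduction}
Fix $\gamma>0$. Suppose that a polynomial-time algorithm, given only the sample of an admissible block model, outputs $\hat\bL$ with $\norm{\hat\bL-\bL}_F^2\le n\kappa N^{-\gamma}$ with high probability. Then $(\rho,p,q)$ is not hard.
\end{lemma}
\begin{proof}
We are given a graph, and under the alternative we call its hidden set $C_1$. Draw $C_2,\dots,C_s$ ourselves. For a pair that lies in $c\le5$ of these known blocks, define
\[ F_1=\frac{(1-p)Q_{c+1}-(1-q)Q_c}{q-p},\qquad F_0=\frac{qQ_c-pQ_{c+1}}{q-p}. \]
These signed measures have total mass one, and
\[ pF_1+(1-p)F_0=Q_c,\qquad qF_1+(1-q)F_0=Q_{c+1}. \]
By \eqref{eq:admissible}, their negative parts have mass at most $N^{-9}$. Sample from the normalized positive part of $F_1$ if the pair is an edge, and from that of $F_0$ otherwise. Treat pairs with $c>5$ arbitrarily. Under the alternative, the joint law of the blocks and the output is within $o(1)$ of the block model in total variation.

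Run the algorithm on this output, and subtract $\sum_{b\ge2}\ind{I_b\times J_b}$ from $\hat\bL$. Let $J(i)$ be the set of positions in row $i$ where the difference exceeds $1/2$, and define $I(j)$ likewise from column $j$. The test accepts if, for some $i$ and $j$, both $I(j)$ and $J(i)$ have size in $[\kappa/2,2\kappa]$ and the given graph has edge density at least $0.7q$ between them.

There are $N^{O(\kappa)}$ pairs of sets of these sizes, while $p\le q/2$ and $\kappa q/\log N\to\infty$. By Chernoff and union bounds, under the null no such pair has density $0.7q$, with high probability. For the same reason, under the alternative all subsets of $I_1$ and $J_1$ of size at least $\kappa/2$ have density at least $0.9q$ between them.

It remains to find $I_1$ and $J_1$ approximately among the candidates. We may work in the block model. Let $e_i$ be the squared error of row $i$ of $\hat\bL$. With high probability,
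\[ \sum_{b=1}^s\sum_{i\in I_b}e_i\le n\kappa N^{-\gamma}\log N . \]
Since $n\asymp s\kappa$, all but $o(s)$ blocks then satisfy $\sum_{i\in I_b}e_i\le\kappa^2N^{-\gamma/2}$. The joint law of the blocks and $\hat\bL$ is invariant under permuting the blocks, so this inequality holds for $b=1$ with high probability. Some $i\in I_1$ then has $e_i=o(\kappa)$, and $|J(i)\triangle J_1|\le4e_i=o(\kappa)$. In the same way, some $j$ has $|I(j)\triangle I_1|=o(\kappa)$. This pair makes the test accept.
\end{proof}

\section{Case study: weights on unobserved entries}\label{sec:pds}
We prove Theorem~\ref{thm:pds}. We may assume $\delta\le1/20$. Use Hypothesis~\ref{hyp:pds} with $\eta=\delta/6$ and $d=n=\lfloor N/3\rfloor$, so that
\[ p\asymp d^{-3/5},\qquad q\asymp d^{-3/10-\eta},\qquad s\asymp\kappa\asymp1/\rho\asymp d^{1/2}. \]
The sets $I$ and $J$ index rows and columns. The vertices of $H$ serve only to define the weights.

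Put $\pi_{uv}=p+qL_{uv}/8$, and consider the following block model.
\begin{itemize}
\item A pair in $I\times H$ or $J\times H$ is an edge with probability $\pi_{uv}$. Let $\bA$ and $\bB$ be the two resulting adjacency matrices.
\item A pair $(i,j)\in I\times J$ has one of three mutually exclusive outcomes. With probability $\pi_{ij}$ it is \emph{observed}, and carries a value $Y_{ij}\sim\mathcal N(\tau L_{ij},1)$. With probability $\pi_{ij}$ it is \emph{marked}. Otherwise it is blank.
\item All other pairs are blank.
\end{itemize}
This model is admissible for large $N$. When $c\le5$ increases by one, $\pi_{uv}$ is multiplied by a factor between $7/6$ and $1+q/(8p)$. The Gaussian density is multiplied by $1+o(1)$ on $\{|y|\le\log N\}$. The probability of a blank or a non-edge is multiplied by a factor in $[1-q/2,1]$. As $p=o(q)$, these estimates give \eqref{eq:admissible}.

Let $\Omega$ be the set of observed pairs. Let $\cT$ be the set of marked pairs $(i,j)$ for which $i$ and $j$ have a common neighbor in $H$, and put
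\[ \bW=\ind{\cT}/|\cT|,\qquad\bM=\tau\bL . \]
Then $\cT$ is disjoint from $\Omega$. Given the blocks, $\Omega$ and $\cT$, the data have exactly the law of $\bM_\Omega+\bZ_\Omega$.

\subsection{The weighted norm}
We first show that on $2K$ the weighted norm is equivalent, up to a small additive error, to one that depends only on the blocks. Define
\[ \bV=dp^3\,\bJ+(q/8)^3\sum_{b=1}^s|H_b|\,\ind{I_b\times J_b}. \]
For typical blocks, $V_{ij}\asymp dp^3+\kappa q^3L_{ij}$.

\begin{lemma}\label{lem:triangles}
With high probability, $|\cT|\asymp d^{6/5}$ and every $\bD\in2K$ satisfies
\[ \norm{\bD_{\cT}}_F^2\lesssim\norm{\bD}_{\bV}^2+d\log^2d,\qquad\norm{\bD}_{\bV}^2\lesssim\norm{\bD_{\cT}}_F^2+d\log^2d . \]
\end{lemma}

The proof uses a bound for paths of length two.

\begin{claim}\label{claim:paths}
Let $\bA'$ and $\bB'$ be independent matrices with independent Bernoulli$(r)$ entries and the same number of columns. Suppose all their dimensions are at most $m$, where $mr\ge1$. Then
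\[ \EE\dual{\bA'\bB'^T-\EE\bA'\bB'^T}\lesssim m(mr)^{3/2}. \]
\end{claim}
\begin{proof}
The difference equals $(\bA'-\EE\bA')\bB'^T+(\EE\bA')(\bB'-\EE\bB')^T$. Let $\beta_h$ be the column sums of $\bB'$. If $\norm{v_j}_2\le1$ for all $j$, then $\norm{\sum_jB'_{jh}v_j}_2\le\beta_h$. Hence
\[ \dual{(\bA'-\EE\bA')\bB'^T}\le\dual{(\bA'-\EE\bA')\,\mathrm{diag}(\beta)}. \]
Apply Lemma~\ref{lem:random} conditionally on $\bB'$. Since $\EE\beta_h^2\le2(mr)^2$, the expectation is at most $8(m\cdot m^2r\cdot2(mr)^2)^{1/2}$. The second term is handled in the same way after transposing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:triangles}]
Given the blocks, $\bA$ and $\bB$, the entries of $\ind{\cT}$ are independent Bernoulli variables with means
\[ \Pi_{ij}=\pi_{ij}\,\ind{(\bA\bB^T)_{ij}\ge1}. \]
We will show that, with high probability,
\begin{equation}\label{eq:PiV}
\dual{\bPi-\bV}\le d\log d .
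\end{equation}
Since $\bD\had\bD\in4K$, the two inequalities then follow from Lemma~\ref{lem:sampling}. Taking $\bD=\bJ$ gives the size of $\cT$, because
\[ \sum_{i,j}V_{ij}\asymp d^3p^3+s\kappa^3q^3\asymp d^{6/5}+d^{11/10-3\eta}. \]

Fix typical blocks. Introduce an extra index $b=0$ with $C_0=[N]$, and put $r_0=p$ and $r_b=q/8$ for $b\ge1$. Then $\pi_{uv}$ is the sum of $r_b$ over the $b\ge0$ with $u,v\in C_b$. Independently give each edge of $\bA$ and $\bB$ a \emph{source} among these indices, choosing $b$ with probability $r_b/\pi_{uv}$. This writes $\bA=\sum_b\bA^b$ and $\bB=\sum_b\bB^b$. For each fixed $b$, the matrices $\bA^b$ and $\bB^b$ are independent, with independent Bernoulli$(r_b)$ entries on $I_b\times H_b$ and $J_b\times H_b$. Put
\[ \bS^b=\bA^b(\bB^b)^T,\qquad\bS=\sum_{b=0}^sr_b\bS^b . \]
The mean of $\bS$ is $\bV$. By Claim~\ref{claim:paths},
\begin{equation}\label{eq:fluct}
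\EE\dual{\bS-\bV}\lesssim p\,d(dp)^{3/2}+sq\,\kappa(\kappa q)^{3/2}\lesssim d .
\end{equation}

Next we compare $\bPi$ with $\bS$ entry by entry. For integers $k\ge0$ we have $k-\binom k2\le\ind{k\ge1}\le k$. Therefore
\begin{equation}\label{eq:sandwich}
S_{ij}-\sum_{b=0}^sr_b\binom{S^b_{ij}}2\ \le\ \sum_{b=0}^sr_b\ind{S^b_{ij}\ge1}\ \le\ \Pi_{ij}\ \le\ \pi_{ij}(\bA\bB^T)_{ij}\ =\ S_{ij}+E_{ij}.
\end{equation}
Here $\bE$ is the sum of the nonnegative matrices $r_b\ind{I_b\times J_b}\had\bA^{b'}(\bB^{b''})^T$ over all triples $(b,b',b'')$ that are not constant. The correction on the left has expected total
\begin{equation}\label{eq:double}
\EE\sum_{i,j,b}r_b\binom{S^b_{ij}}2\lesssim p\,d^2(dp^2)^2+sq\,\kappa^2(\kappa q^2)^2\lesssim d .
\end{equation}

To bound $\bE$ we also average over the blocks, counting only typical ones. Fix a triangle $(i,j,h)$, and regard $b,b',b''$ as the sources of its three sides. A nonzero source used on one side must contain two given vertices, so summing over its index contributes at most $s\rho^2\le\rho$. A nonzero source used on two sides must contain all three vertices, and contributes at most $s\rho^3\le\rho^2$. No source is used on all three sides. Thus the triples in which exactly $k\ge1$ sides have a nonzero source contribute $O(p^{3-k}(q\rho)^k)$. Since $q\rho\le p$,
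\begin{equation}\label{eq:mixed}
\EE\Big[\ind{\text{typical}}\sum_{i,j}E_{ij}\Big]\lesssim d^3p^2q\rho\lesssim d .
\end{equation}
Combining \eqref{eq:fluct}--\eqref{eq:mixed} with Markov's inequality proves \eqref{eq:PiV}.
\end{proof}

\subsection{Upper bound on the minimax risk}
\begin{lemma}\label{lem:pdsupper}
With high probability, $R^*(\Omega,\bW,1)\le d^{-1/5}\log^3d$.
\end{lemma}
\begin{proof}
Fix typical blocks, and let $P_{ij}=V_{ij}\ind{(i,j)\in\Omega}/\pi_{ij}$. Over the randomness of $\Omega$ and $\bZ$, each of $\bV-\bP$ and $\bP\had\bZ$ has independent mean-zero entries, with variances at most
\[ V_{ij}^2/\pi_{ij}\lesssim d^2p^5+\kappa^2q^5L_{ij}. \]
By \eqref{eq:L}, these bounds sum to $O(d^4p^5+d\kappa^3q^5)=O(d)$. Lemma~\ref{lem:random} and Markov's inequality show that, with high probability over $\Omega$,
\[ \dual{\bV-\bP}+\EE_{\bZ}\dual{\bP\had\bZ}\le d\log d . \]
Fix an outcome for which this bound and Lemma~\ref{lem:triangles} both hold. Then $\bP$ is a fixed matrix supported on $\Omega$, so $\hat\bM_{\bP}$ is an estimator for this instance. For an arbitrary true matrix in $K$, its error $\bD$ lies in $2K$, and Lemma~\ref{lem:debias} gives $\EE\norm{\bD}_{\bV}^2\le4d\log d$. By Lemma~\ref{lem:triangles},
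\[ \EE\norm{\bD}_{\bW}^2\lesssim\frac{d\log^2d}{|\cT|}\asymp d^{-1/5}\log^2d.\qedhere \]
\end{proof}

\subsection{Lower bound for polynomial time}
\begin{proof}[Proof of Theorem~\ref{thm:pds}]
Suppose that a polynomial-time estimator has risk at most $d^{-1/10-6\eta}$ on the instances in the theorem. Build $(\Omega,\bW,\bY)$ from the sample, and let $\hat\bM$ be the estimator's output. With high probability $\bM\in K$, and the instance is of the required kind by Lemma~\ref{lem:pdsupper}. Since $|\cT|\asymp d^{6/5}$, Markov's inequality gives, with high probability,
\[ \norm{(\hat\bM-\bM)_{\cT}}_F^2\le d^{11/10-5\eta}. \]
To extend this estimate from $\cT$ to all entries, solve the convex program
\[ \hat\bX=\arg\min\Big\{\norm{\bX}_F:\ \bX\in K,\ \norm{(\bX-\hat\bM)_{\cT}}_F^2\le2d^{11/10-5\eta}\Big\}. \]
The matrix $\bM$ is feasible. So $\bD=\hat\bX-\bM$ lies in $2K$ and has $\norm{\bD_{\cT}}_F^2\lesssim d^{11/10-5\eta}$. As $5\eta<1/10$, Lemma~\ref{lem:triangles} gives
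\[ \kappa q^3\norm{\bD}_{\bL}^2\lesssim\norm{\bD}_{\bV}^2\lesssim d^{11/10-5\eta}. \]
Here $\kappa q^3\asymp d^{-2/5-3\eta}$, so $\norm{\bD}_{\bL}^2\lesssim d^{3/2-2\eta}$.

By minimality, $\norm{\bM+\bD}_F\le\norm{\bM}_F$. Expanding the square and using \eqref{eq:L},
\[ \norm{\bD}_F^2\le-2\tau\ip{\bD}{\bL}\le2\tau\Big(\sum_{i,j}L_{ij}\Big)^{1/2}\norm{\bD}_{\bL}\lesssim\tau d^{3/2-\eta}. \]
Thus $\hat\bL=\hat\bX/\tau$ satisfies $\norm{\hat\bL-\bL}_F^2\le n\kappa N^{-\eta/2}$ for large $N$, because $n\kappa\asymp d^{3/2}$. It was computed in polynomial time from the sample alone. By Lemma~\ref{lem:reduction}, this contradicts Hypothesis~\ref{hyp:pds}.
\end{proof}

\section{Case study: uniform weights}\label{sec:pc}
We prove Theorem~\ref{thm:pc}. The weights now carry no information, so we make the pattern sample the hidden blocks thinly.

We may assume $\delta<1/4$. Use Hypothesis~\ref{hyp:pc} with $\eta=\delta$ and $n=\lfloor N/2\rfloor$, so that $\kappa\asymp n^{1/2-\delta}$. In the block model, a pair $(i,j)\in I\times J$ with $L_{ij}=0$ is \emph{full} with probability $1/4$ and \emph{thin} otherwise. A pair with $L_{ij}\ge1$ is always thin. A thin pair carries a value drawn from $\mathcal N(\tau L_{ij},1)$, and pairs outside $I\times J$ are blank. Condition \eqref{eq:admissible} now only asks that $Q_{c+1}\le2Q_c$. For values with $|y|\le\log N$ the density ratio is at most $4/3+o(1)$, so the model is admissible.

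Put $t=\lceil n^{1/4}\rceil$ and $d=nt\asymp n^{5/4}$. Replace each row and each column by $t$ copies, so that each pair becomes a $t\times t$ cell. For a full pair, put the whole cell into $\Omega$ and fill it with fresh standard Gaussians. For a thin pair, put one uniformly random entry of the cell into $\Omega$ and give it the pair's value. With $\bJ_t$ the $t\times t$ all-ones matrix, let
\[ \bM=\tau\bL\otimes\bJ_t . \]
For typical blocks, $\bM\in K$. Since $\bL$ vanishes on full pairs, the data have the law of $\bM_\Omega+\bZ_\Omega$ given the blocks and $\Omega$. Let $\bF$ be the $n\times n$ indicator matrix of the full pairs.

\subsection{Upper bounds}
\begin{lemma}\label{lem:pcupper}
With high probability, $R^*(\Omega,\bJ/d^2,1)\lesssim d^{-1/2}$ and $\bar\lambda\lesssim d^{-2/5}$.
\end{lemma}
\begin{proof}
Fix typical blocks. The entries of $\bF$ are independent, and $4\,\EE\bF+\bL\ge\bJ$ entrywise. By Lemma~\ref{lem:sampling}, with high probability every $n\times n$ matrix $\bD'$ of max norm at most two satisfies
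\[ \norm{\bD'}_F^2\lesssim\norm{\bD'}_{\bF+\bL}^2+n\log^2n . \]
Given a $d\times d$ matrix $\bD\in2K$, apply this to each submatrix that keeps one copy of every row and column, and average. With $\bV=(\bF+\bL)\otimes\bJ_t$, we get
\begin{equation}\label{eq:blowup}
\norm{\bD}_F^2\lesssim\norm{\bD}_{\bV}^2+t^2n\log^2n=\norm{\bD}_{\bV}^2+o(d^{3/2}).
\end{equation}

Let $\bP$ equal $1$ on full cells, $t^2L_{ij}$ at the sampled entry of a thin cell $(i,j)$, and $0$ elsewhere. For fixed sign vectors $f,g$, the quantity $f^T(\bV-\bP)g$ is a sum of independent mean-zero terms, one per cell, of size at most $2t^2L_{ij}$. Hoeffding's inequality, a union bound over the $4^d$ pairs $(f,g)$, and \eqref{eq:groth} give, with high probability,
\[ \dual{\bV-\bP}\lesssim\sqrt d\;t^2\norm{\bL}_F\lesssim d^{3/2}. \]
The last step uses $t^4\norm{\bL}_F^2\lesssim n\cdot n\kappa\lesssim d^2$. The same estimate gives $\norm{\bP}_F\lesssim d$, so $\EE\dual{\bP\had\bZ}\lesssim d^{3/2}$ by Lemma~\ref{lem:random}. Lemma~\ref{lem:debias} and \eqref{eq:blowup} now show that $\hat\bM_{\bP}$ has risk $O(d^{3/2}/d^2)$.

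For the spectral bound, write $\ind{\Omega}=\bF\otimes\bJ_t+\bE$, where $\bE$ marks the sampled entries of thin cells. The standard bound for matrices with bounded independent entries gives $\norm{\bF-\EE\bF}\lesssim\sqrt n$ with high probability. The nonnegative matrix $\bJ/4-\EE\bF$ has row and column sums $O(\kappa\log N)=O(\sqrt n)$. By Chernoff bounds, $\bE$ has row and column sums at most $2n/t$ with high probability. Hence
\[ \bar\lambda\lesssim\frac{t\sqrt n+n/t}{d}\asymp n^{-1/2}\asymp d^{-2/5}.\qedhere \]
\end{proof}

For the algorithmic assertion of Theorem~\ref{thm:pc}, take $\bP=4\cdot\ind{\Omega}/d^2$. Then $\dual{\bW-\bP}\le d\norm{\bW-\bP}=\bar\lambda$. Lemmas~\ref{lem:debias} and~\ref{lem:random} bound the risk of $\hat\bM_{\bP}$ by $O(\bar\lambda+d^{-1/2})=O(d^{-2/5})$.

\subsection{Lower bound for polynomial time}
\begin{proof}[End of the proof of Theorem~\ref{thm:pc}]
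Choose $C$ according to Lemma~\ref{lem:pcupper}. Suppose that a polynomial-time estimator has risk at most $d^{-2/5-\delta}$ on the instances in the theorem. Run it on the instance built above. With high probability its output satisfies
\[ \norm{\hat\bM-\bM}_F^2\le d^{2-2/5-\delta}\log d . \]
Let $\hat L_{ij}$ be $1/\tau$ times the average of $\hat\bM$ over cell $(i,j)$. By Jensen's inequality, for large $N$,
\[ \norm{\hat\bL-\bL}_F^2\le\frac{\norm{\hat\bM-\bM}_F^2}{\tau^2t^2}\lesssim n^{3/2-5\delta/4}\log^5N=o\big(n\kappa N^{-\delta/8}\big). \]
By Lemma~\ref{lem:reduction}, this contradicts Hypothesis~\ref{hyp:pc}.
\end{proof}

\end{document}
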